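# A Sharp Sampling Threshold for Recovering an SDE Drift from Its Mean Increment

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion model-based drift estimator of Tapia Costa et al. (2026), like ordinary regression, targets the mean increment of a stochastic differential equation over one sampling step $\Delta$. In the risk bound of Casado-Telletxea and Rivasplata (2026), the gap between this target and the drift appears as a discretization error. We ask whether that error can be undone, that is, whether the mean increment determines the drift. For an ergodic equation with $L$-Lipschitz drift and noise level $\sigma$, the answer is governed by the threshold $\Delta_*=\pi\sigma\sqrt{2/L}\,/U$, where $U$ measures the speed of the stationary probability current. If $\Delta<(1-5\sqrt{L\Delta})\Delta_*$, the drift is determined, with a dimension-free stability bound, and the estimator can be corrected to be consistent at a fixed step. The constant in $\Delta_*$ is optimal in every dimension $D\ge3$. Just above the threshold, two smooth ergodic drifts can have identical mean increments and different transition laws, however small $L\Delta$ is. We also find the largest possible distance between two such drifts, with the optimal leading constant for $D\ge4$.

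**Contents.** 1 Introduction · 2 Preliminaries · 3 Main results · 4 Conclusions and future work

## 1 Introduction

The drift $\mu$ of a stochastic differential equation (SDE) is usually learned by predicting the next increment from the current state. With observations spaced $\Delta$ apart, the function learned in this way is the *mean increment*
$$\mu_\Delta(y):=\frac1\Delta\,\mathbb E[Y_\Delta-Y_0\mid Y_0=y].$$

Tapia Costa et al. (2026) recently replaced direct regression by a conditional diffusion model. Casado-Telletxea and Rivasplata (2026) bounded the risk of that estimator by four terms. Their Terms (II)–(IV) control the distance from the estimator to $\mu_\Delta$, and depend on training and computation. Their Term (I) controls the distance from $\mu_\Delta$ to $\mu$, and is fixed once the sampling step is.

This note asks whether Term (I) is a correctable bias or a loss of information. Can two $L$-Lipschitz drifts have the same mean increment? For linear drifts this is impossible when $L\Delta<\pi$, which suggests that a small value of $L\Delta$ should be enough in general. We show that it is not. There is a second condition, which compares the distance travelled in one step with the length $\sigma/\sqrt L$, and we determine its optimal constant.

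Section 2 recalls the estimator, explains how information can be lost, and collects our tools. Section 3 proves the sampling theorem and its sharpness, and draws the consequences for the estimator. Section 4 describes what remains open.

### 1.1 Related work

Aliasing in sampled linear systems was studied by Phillips (1973) and Hansen and Sargent (1983). For nonlinear diffusions, Hansen and Scheinkman (1995), Gobet et al. (2004) and Nickl (2024) obtain fixed-step identification or estimation results in reversible models, using the transition operator. We are given only its first moment, and we do not assume reversibility. Estimating equations built on the exact conditional mean are classical in parametric models (Bibby and Sørensen, 1995).

Our question is also an inverse problem for the backward Kolmogorov equation with data at one final time. Isakov (1991) gives uniqueness results for problems of this type, and a counterexample for the recovery of a source. The closest result we know for a drift is that of Cen et al. (2025), who prove uniqueness in one dimension by a monotone iteration. We know of no earlier sharp criterion for nonlinear drifts in several dimensions.

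Several ingredients are borrowed. The obstruction created by eigenvalues in $2\pi i\mathbb Z/\Delta$ is classical for linear source problems (Prilepko et al., 2000). Step 2 of our main proof applies the commutation of a generator with its semigroup, as in Hansen and Scheinkman (1995). Step 3 is in the spirit of the lower bound of Yorke (1969) on periods of Lipschitz differential equations. The length scale that emerges is the one Batchelor (1959) found for a diffusing tracer in a fluid.

## 2 Preliminaries

We consider the SDE
$$dY_t=\mu(Y_t)\,dt+\sigma\,dB_t\tag{1}$$
in $\mathbb R^D$, with $\mu$ Lipschitz and $\sigma>0$ known. Its semigroup is $P_t$ and its generator is $\mathcal L=\frac{\sigma^2}2\sum_i\partial_i^2+\mu\cdot\nabla$. Both act componentwise on vector-valued functions. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Taking expectations in (1) gives
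$$\mu_\Delta=\frac1\Delta\int_0^\Delta P_t\mu\,dt.\tag{2}$$
A drift is *dissipative* if $\mu(y)\cdot y\le C-c|y|^2$ for some $C,c>0$. In that case (1) has a unique stationary law, and all its moments are finite.

### 2.1 The target of the diffusion model-based estimator

Let $Z$ be an increment started from $y$, and let $X_\tau=\alpha_\tau Z+\sigma_\tau\varepsilon$ be its noisy version, with $\varepsilon\sim\mathcal N(0,I_D)$. Given a denoiser $D_\theta$ trained to predict $Z$, Tapia Costa et al. (2026) form
$$\hat\mu(\tau,x,y)=-\frac{\alpha_\tau\sigma^2}{\sigma_\tau^2}\,x+\Big(\frac1\Delta+\frac{\alpha_\tau^2\sigma^2}{\sigma_\tau^2}\Big)D_\theta(\tau,x,y).$$
Their estimator $\bar\mu_K(\tau,y)$ averages this over $K$ Gaussian values of $x$, which stand in for samples of $X_\tau$.

Casado-Telletxea and Rivasplata (2026) observe that with the exact denoiser and the exact law of $X_\tau$, the mean of $\hat\mu$ is $\mu_\Delta(y)$ at every noise level. So $\mu_\Delta$ is the output of the method once training, initialization and Monte Carlo errors are removed.

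#### 2.1.1 Example: an invisible forcing

**Lemma 2.1 (Resonance).** *Write $y=(x,z)$ and let $\mu(x,z)=(\mu_0(x),-\lambda z)$ with $\lambda\in\mathbb R$. Suppose a complex Lipschitz function $\psi$ satisfies*
$$\mathbb E[\psi(x_t)\mid x_0=x]=e^{(-\lambda+2\pi i/\Delta)t}\psi(x).\tag{3}$$
*Then adding multiples of $\operatorname{Re}\psi(x)$ and $\operatorname{Im}\psi(x)$ to the $z$-components of $\mu$ does not change $\mu_\Delta$.*

*Proof.* The process $x_t$ is unaffected. The mean of $z_\Delta$ changes by multiples of the real and imaginary parts of
$$\int_0^\Delta e^{-\lambda(\Delta-t)}\,\mathbb E\psi(x_t)\,dt=e^{-\lambda\Delta}\psi(x)\int_0^\Delta e^{2\pi it/\Delta}dt=0.\qquad\square$$

For instance, in the plane take $c>0$ and
$$\mu(x,z)=(c,\,-\lambda z+a\cos kx),\qquad k=\frac{2\pi}{c\Delta},\qquad\lambda=\frac{\sigma^2k^2}2.\tag{4}$$
The lemma with $\psi(x)=e^{ikx}$ shows that $\mu_\Delta$ does not depend on $a$. The drift is $L$-Lipschitz for all small $a$ as soon as $\lambda<L$, that is, as soon as $\Delta>\pi\sigma\sqrt{2/L}\,/c$.

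This example has no stationary law. We will show that it nevertheless predicts the correct threshold for ergodic equations.

### 2.2 Stationary diffusions and their current velocity

Let $\mu$ be $L$-Lipschitz and let $f$ be Lipschitz. It is standard that $\operatorname{Lip}(P_tf)\le e^{Lt}\operatorname{Lip}(f)$, and that $P_tf$ is a classical solution of the backward Kolmogorov equation for $t>0$. Hence, in the sense of distributions,
$$\mathcal L\int_0^tP_sf\,ds=P_tf-f.\tag{5}$$

Suppose that (1) has a stationary law $\rho$ with finite second moment. This law is unique and has full support. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$, and set $\mathfrak m_\mu:=\|\mu\|^2$. For $Y_0\sim\rho$, Itô's formula applied to $P_{t-s}f(Y_s)$ gives
$$\mathbb E|f(Y_t)-P_tf(Y_0)|^2=\|f\|^2-\|P_tf\|^2=\sigma^2\int_0^t\|\nabla P_sf\|^2ds.\tag{6}$$

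We use the following theorem of Bogachev and Röckner (1995). If $\mu\in L^2(\rho)$, then $\rho$ has a density in $W^{1,1}(\mathbb R^D)$, and $\frac{\sigma^2}2\nabla\log\rho$ is the orthogonal projection of $\mu$ onto the $L^2(\rho)$-closure of $\{\nabla\phi:\phi\in C_c^\infty\}$. The *current velocity*
$$u:=\mu-\frac{\sigma^2}2\nabla\log\rho$$
therefore satisfies $\operatorname{div}(\rho u)=0$ and $\|u\|^2\le\mathfrak m_\mu$.

**Lemma 2.2 (Integration by parts).** *If $f,g$ are Lipschitz and $\mathcal Lg$ is a function of at most linear growth, then*
$$\langle f,\mathcal Lg\rangle=-\frac{\sigma^2}2\langle\nabla f,\nabla g\rangle+\langle f,u\cdot\nabla g\rangle,\qquad\langle f,u\cdot\nabla g\rangle=-\langle u\cdot\nabla f,g\rangle.$$

*Proof.* Let $\chi_R(y)=\chi(y/R)$, where $\chi\in C_c^\infty$ equals one on the unit ball. The gradient and Laplacian of $g$ are locally bounded, so we may integrate by parts against $\chi_Rf\rho\in W^{1,1}$. For the second identity, test $\operatorname{div}(\rho u)=0$ against $\chi_R\,f\cdot g$. In both cases the terms containing $\nabla\chi_R$ are at most a constant times $\int_{|y|\ge R}(1+|u|)(1+|y|)\,d\rho$, which tends to zero. $\square$

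## 3 Main results

We make two assumptions on the true drift. Competing drifts are only required to be $L$-Lipschitz.

**Assumption 3.1 (Lipschitz drift).** The drift $\mu$ is $L$-Lipschitz, where $L>0$.

**Assumption 3.2 (Ergodicity).** The SDE (1) has a stationary law $\rho$ with finite second moment.

Define the *circulation speed* $U$ and the *critical step* $\Delta_*$ by
$$U^2:=\sup\Big\{\int|u|^2h^2\,d\rho\ :\ h\text{ Lipschitz},\ \|h\|\le1,\ \frac{\sigma^2}2\|\nabla h\|^2\le L\Big\},\qquad\Delta_*:=\frac{\pi\sigma}U\sqrt{\frac2L}.\tag{7}$$
We set $\Delta_*=\infty$ when $U=0$.

Assumption 3.1 is the regularity assumption of Casado-Telletxea and Rivasplata (2026). Assumption 3.2 concerns the equation only, so the observed trajectories need not be stationary. It cannot simply be dropped (Proposition 3.5).

The speed $U$ always satisfies $\|u\|\le U\le\sup|u|$. It vanishes for reversible equations, which include all ergodic equations with $D=1$. It can be finite even if $u$ is unbounded. If $\rho$ satisfies the log-Sobolev inequality $\operatorname{Ent}_\rho(h^2)\le C\|\nabla h\|^2$, then the entropy inequality gives
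$$aU^2\le\frac{2CL}{\sigma^2}+\log\int e^{a|u|^2}d\rho\qquad\text{for every }a>0.$$
In particular, $U<\infty$ for every stable linear drift.

### 3.1 The sampling theorem

**Theorem 3.3 (Main Theorem).** *Under Assumptions 3.1 and 3.2, let $\nu$ be any $L$-Lipschitz drift.*

*(a) If $\theta:=\Delta/\Delta_*+5\sqrt{L\Delta}<1$, then*
$$\|\mu-\nu\|\le\frac{\theta}{(1-\theta)L\Delta}\Big(\|\mu_\Delta-\nu_\Delta\|+\Delta\,\|\mathcal L(\mu_\Delta-\nu_\Delta)\|\Big).$$
*In particular, $\nu_\Delta=\mu_\Delta$ implies $\nu=\mu$.*

*(b) If $L\Delta\le1/25$ and $\nu_\Delta=\mu_\Delta$, then, whatever the value of $U$,*
$$\|\mu-\nu\|\le(1+9L\Delta)\,\frac{L\Delta}\pi\,\|u\|\le(1+9L\Delta)\,\frac{L\Delta}\pi\sqrt{\mathfrak m_\mu}.$$

*Proof.* We follow the curve $t\mapsto P_t(\mu-\nu)$ during one sampling step. If the mean increments are close, this curve has nearly zero average and nearly returns to its starting point. It must therefore make a full turn while losing almost no energy, and this requires a fast current.

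Measure time in units of $\Delta$ and space in units of $\sigma\sqrt\Delta$. Then $\sigma=\Delta=1$, the Lipschitz constant becomes $\ell:=L\Delta$, and all velocities are multiplied by $\sqrt\Delta/\sigma$. The ratio $\kappa:=\Delta/\Delta_*$ is unchanged, and in the new units $\kappa=U\sqrt\ell/(\pi\sqrt2)$.

Put $v=\mu-\nu$, $d=\mu_\Delta-\nu_\Delta$ and $N=\|v\|$. We may assume $N>0$. Define
$$\eta=\frac{\|d\|+\|\mathcal Ld\|}N,\qquad s=\sqrt{\ell+\eta},\qquad f_t=\frac{P_tv}N,\qquad\bar f=\int_0^1f_t\,dt.$$
For a time-dependent function write $[g]^2=\int_0^1\|g_t\|^2dt$. Let $\mathcal E=[\nabla f]^2$ and $q=\|f_1-f_0\|$. Since $\|f_0\|=1$, identity (6) gives
$$1-\mathcal E\le\|f_t\|^2\le1\quad(0\le t\le1),\qquad\mathcal E=1-\|f_1\|^2\le2q.\tag{8}$$
In Steps 1–3 we assume $s\le1/5$.

**Step 1: the curve has a small average.** Let $Y$ and $Y'$ have drifts $\mu$ and $\nu$, the same Brownian motion, and the same initial value $Y_0\sim\rho$. Then $\delta_t=(Y_t-Y'_t)/N$ satisfies
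$$\dot\delta_t=f_0(Y_t)+\frac{\nu(Y_t)-\nu(Y'_t)}N.$$
Stationarity and Gronwall's inequality give $(\mathbb E|\delta_t|^2)^{1/2}\le(e^{\ell t}-1)/\ell$. Hence
$$\delta_1=\int_0^1f_0(Y_t)\,dt+\xi,\qquad(\mathbb E|\xi|^2)^{1/2}\le\int_0^1(e^{\ell t}-1)\,dt\le\ell.\tag{9}$$
Since $\mathbb E[\delta_1\mid Y_0]=d(Y_0)/N$, conditioning (9) on $Y_0$ yields
$$\|\bar f\|\le\|d\|/N+\ell\le s^2.\tag{10}$$
Next subtract from (9) its conditional expectation. By (6) and (8), $\mathbb E|f_0(Y_t)-f_t(Y_0)|^2\le\mathcal E$. Therefore
$$(\mathbb E|\delta_1|^2)^{1/2}\le\|d\|/N+\sqrt{\mathcal E}+\ell.\tag{11}$$

**Step 2: the curve nearly closes.** Let $Q_t$ be the semigroup of $\nu$, whose generator is $\mathcal L-v\cdot\nabla$. By (2) and (5),
$$\mathcal L\mu_\Delta=P_1\mu-\mu,\qquad\mathcal L\nu_\Delta=Q_1\nu-\nu+v\cdot\nabla\nu_\Delta.$$
Subtracting gives the exact identity
$$P_1v-v=\mathcal Ld+v\cdot\nabla\nu_\Delta-(P_1-Q_1)\nu.\tag{12}$$
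By (2), $\operatorname{Lip}(\nu_\Delta)\le e^\ell-1\le\ell+\ell^2$. The coupling gives $\|(P_1-Q_1)\nu\|\le\ell N(\mathbb E|\delta_1|^2)^{1/2}$. Together with (8) and (11), this shows
$$q\le\eta+\ell+2\ell^2+\ell\sqrt{2q}\le s^2+2s^4+s^2\sqrt{2q}.$$
Solving the quadratic inequality and using $s\le1/5$, we get
$$\sqrt q\le\frac{s^2}{\sqrt2}+\sqrt{s^2+\tfrac52s^4}\le s(1+s)=:S.$$
Thus
$$q\le S^2,\qquad\mathcal E\le2S^2.\tag{13}$$

**Step 3: the current must turn the curve.** Let $g_t$ be the primitive of $t\mapsto f_t$ with $\int_0^1g_t\,dt=0$. By (5),
$$\mathcal Lg_t=f_t-\bar f,\qquad\mathcal L\bar f=f_1-f_0.$$
Lemma 2.2, (10) and (13) give
$$\|\nabla\bar f\|^2=2\langle\bar f,f_0-f_1\rangle\le2s^2S^2.$$
The curve $g_t-(t-\frac12)\bar f$ has mean zero, equal endpoints and derivative $f_t-\bar f$. Apply Wirtinger's inequality to this curve and to its spatial gradient. Since $2\pi/\sqrt{12}<2$, we obtain
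$$[g]\le\frac{[f]}{2\pi}+\frac{\|\bar f\|}{\sqrt{12}}\le\frac{1+2s^2}{2\pi},\qquad[\nabla g]\le\frac{\sqrt{\mathcal E}}{2\pi}+\frac{\|\nabla\bar f\|}{\sqrt{12}}\le\frac{S(1+2s)}{\pi\sqrt2}.\tag{14}$$

Set $\mathcal T=\int_0^1\langle f_t,u\cdot\nabla g_t\rangle\,dt$. Lemma 2.2 gives
$$[f]^2-\|\bar f\|^2=\int_0^1\langle f_t,\mathcal Lg_t\rangle\,dt\le\tfrac12[\nabla f][\nabla g]+\mathcal T.$$
Inserting (8), (10), (13) and (14), we arrive at
$$\mathcal T\ge1-2S^2-s^4-\frac{S^2(1+2s)}{2\pi}\ge1-\tfrac52S^2.\tag{15}$$
The two parts of the theorem follow from two upper bounds on $\mathcal T$.

**Step 4: proof of (a).** Suppose first that $s\le1/5$. The function $h=(\int_0^1|f_t|^2dt)^{1/2}$ is Lipschitz, with $\|h\|\le1$ and $\frac12\|\nabla h\|^2\le\frac12\mathcal E\le S^2$. Since $S^2\ge\ell$, the function $h\sqrt\ell/S$ is admissible in (7). By Cauchy–Schwarz and (14),
$$\mathcal T\le\|hu\|\,[\nabla g]\le\frac{US}{\sqrt\ell}\cdot\frac{S(1+2s)}{\pi\sqrt2}=\kappa\,\frac{s^2}\ell\,(1+s)^2(1+2s).$$
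Comparing with (15) gives
$$\kappa\,\frac{s^2}\ell\ge\frac1{(1+s)^2(1+2s)}-\tfrac52s^2\ge1-4s-\tfrac52s^2\ge1-5s.$$
The inequality $\kappa s^2/\ell\ge1-5s$ is trivial for $s>1/5$, so it holds in all cases. Using $s\le s^2/\sqrt\ell$, we conclude that
$$1\le\frac{s^2}\ell\big(\kappa+5\sqrt\ell\big)=\Big(1+\frac\eta\ell\Big)\theta.$$
Hence $\eta\ge\ell(1-\theta)/\theta$, which is the stated bound. Finally, $\|\mu-\nu\|=0$ implies $\mu=\nu$, because both drifts are continuous and $\rho$ has full support.

**Step 5: proof of (b).** Now $\eta=0$ and $s^2=\ell\le1/25$, so $\frac52S^2\le4\ell$. Also $\operatorname{Lip}(f_t)\le2\ell e^\ell/N$. By (14), (15) and the second identity of Lemma 2.2,
$$1-4\ell\le\mathcal T=-\int_0^1\langle u\cdot\nabla f_t,g_t\rangle\,dt\le\frac{2\ell e^\ell\|u\|}N\cdot\frac{1+2\ell}{2\pi}.$$
The claim follows because $e^\ell(1+2\ell)/(1-4\ell)\le1+9\ell$ on $[0,1/25]$. $\square$

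### 3.2 Sharpness of the constants

**Theorem 3.4.** *Fix any $\sigma,L,\Delta>0$ and $\epsilon\in(0,1)$. In each case below there are distinct smooth, dissipative, $L$-Lipschitz drifts $\mu,\nu$ with $\mu_\Delta=\nu_\Delta$, with different transition laws at time $\Delta$, and with the stated property.*

*(a) For $D\ge3$: the critical step of $\mu$ satisfies $\Delta\le(1+\epsilon)\Delta_*$.*

*(b) For $D\ge4$:*
$$\|\mu-\nu\|^2\ge(1-\epsilon)\,\frac{L^2\Delta^2}{\pi^2+L^2\Delta^2/4}\,\mathfrak m_\mu.$$

Since $L\Delta$ may be arbitrarily small, neither the constant $\pi\sqrt2$ in $\Delta_*$ nor the constant $1/\pi$ in Theorem 3.3(b) can be improved.

*Proof.* We again take $\sigma=\Delta=1$ and Lipschitz constant $\ell$. The plan is to bend the $x$-axis of example (4) into a large attracting circle. To keep (3) exact, we choose the eigenfunction first and then solve for the drift.

**Step 1: a planar oscillator.** Fix $\lambda>0$ and $j\in\{1,2\}$, and let $n\ge3$ be a large integer. Put $k=\sqrt{2\lambda}$ and $R=n/k$. For $x\in\mathbb R^2$, let $r=|x|/R$ and let $\varphi$ be the polar angle. Constants $C$ below do not depend on $n$.

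Choose a smooth function $\zeta$ on $[0,\infty)$, positive on $(0,1)$, with
$$|\zeta'|\le1,\qquad\zeta(r)=r\ \text{ for }r\le\tfrac14,\qquad\zeta(r)=1-r\ \text{ for }r\ge\tfrac34.$$
A mollification of $\min(r,1-r)$ will do. Note that $|\zeta(r)|\le r$ and $\zeta(r)\le1-r$. Define
$$W=\frac{jr\zeta(r)}{1-r^2},\qquad H=\sqrt{W^2+4/n^2},\qquad w=\frac{W+H}2.$$
The function $W$ equals $jr^2/(1-r^2)$ near zero and $jr/(1+r)$ for $r\ge3/4$. For all $r>0$ we have $0<W\le jr/(1+r)$. Moreover,
$$w-W=\frac1{n^2w},\qquad\frac{w'}w=\frac{W'}H,\qquad\max(W,1/n)\le w\le W+1/n.\tag{16}$$

Now set
$$F(r)=\exp\int_1^r\frac{dt}{t\,w(t)},\qquad\gamma(r)=\lambda\Big(\frac W{r^2}-w+\frac{W'}{n^2rH}\Big),$$
$$\psi(x)=F(r)e^{in\varphi},\qquad\mu_0(x)=\gamma(r)\,x+\frac{2\pi}n\,x^\perp,$$
where $x^\perp=(-x_2,x_1)$. Near the origin, $1/w$ is a smooth function of $r^2$ with value $n$ at zero. Hence $F/r^n$ and $\gamma$ are smooth functions of $r^2$ there, so $\psi$ and $\mu_0$ are smooth on $\mathbb R^2$.

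Let $\mathcal L_0$ be the generator with drift $\mu_0$. Using $rF'/F=1/w$, the relation $1/(2R^2)=\lambda/n^2$, and (16), we compute
$$\begin{aligned}\frac{\mathcal L_0\psi}\psi&=\frac\lambda{n^2}\Big(\frac{w^{-2}-n^2}{r^2}-\frac{w'}{rw^2}\Big)+\frac\gamma w+2\pi i\\&=\frac1w\Big(\gamma-\frac{\lambda W}{r^2}-\frac{\lambda W'}{n^2rH}\Big)+2\pi i=-\lambda+2\pi i.\end{aligned}\tag{17}$$

**Step 2: bounds on the drift.** By (16),
$$\gamma=\lambda\Big(\frac{j\zeta}r+e_n\Big),\qquad e_n:=\frac1{n^2}\Big(\frac{W'}{rH}-\frac1w\Big).$$
The explicit forms of $W$ near zero and infinity show that $W'/r$, $r(W'/r)'$ and $rW'/W$ are bounded. It follows that $rH'/H$ and $rw'/w$ are bounded uniformly in $n$. Since $H,w\ge1/n$, we get $|e_n|+r|e_n'|\le C/n$.

The Jacobian of $\gamma x$ is symmetric, with eigenvalues $\gamma$ and $(r\gamma)'$. Therefore
$$\max\{\operatorname{Lip}(\gamma x),\operatorname{Lip}(\mu_0)\}\le j\lambda+C/n,\qquad\gamma r^2\le j\lambda r(1-r)+Cr^2/n.\tag{18}$$
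In particular, $\mu_0$ is dissipative for large $n$.

**Step 3: bounds on the eigenfunction.** We have $\log(F/r)=\int_1^r(1/w-1)\,dt/t$. On $[0,1]$, the quantity $1-1/w\le w-1$ is at most $1/n$, and it is nonpositive on $[0,1/2]$. On $[1,\infty)$ we have $1/w(t)\le(1+t)/(jt)$. Consequently
$$F\le c_jr,\qquad c_1=e,\qquad c_2=2^{1/n}.\tag{19}$$
For $j=2$ we also get $F\le\sqrt{er}$ when $r\ge1$.

The singular values of the Jacobian of $\psi$ are $F/(Rrw)$ and $nF/(Rr)$, and the second is the larger. Hence $\operatorname{Lip}(\psi)\le c_jk$. Itô's formula and (17) now give (3).

The rotation in $\mu_0$ preserves radial densities. So the stationary density of $x$ is proportional to $e^{2\Phi}$, where $\nabla\Phi=\gamma x$, that is,
$$2\Phi=n^2\int_0^r\big(j\zeta(t)+te_n(t)\big)\,dt.$$
The function $\int_0^r\zeta$ has a unique maximum at $r=1$ and decreases quadratically afterwards. The contribution of $e_n$ to the integral is at most $Cr^2/n$ in modulus. By Laplace's method, $r\to1$ in mean square as $n\to\infty$.

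Also $F(1)=1$, and $0\le(\log F)'\le1/(rW)$ uniformly in $n$. With (19), this gives
$$\mathbb E\,r^2\to1,\qquad\mathbb E|\psi|^2\to1\tag{20}$$
under the stationary law.

**Step 4: proof of (a).** Take $j=1$ and $\lambda<\ell$. For $z\in\mathbb R^{D-2}$ let
$$\mu^a(x,z)=\big(\mu_0(x),\,-\lambda z+a(\operatorname{Re}\psi(x),0,\dots,0)\big).$$
For large $n$, and then small $a>0$, both $\mu=\mu^0$ and $\nu=\mu^a$ are $\ell$-Lipschitz and dissipative. They have the same mean increment by Lemma 2.1.

The stationary law $\rho$ of $\mu$ is the product of the law in Step 3 and a Gaussian. Its current velocity is $u=(2\pi x^\perp/n,0)$, so $|u|=2\pi r/k$. Let $h$ be admissible in (7) and put $A=\|rh\|<\infty$. Since $\operatorname{div}_x(x\rho)=2(1+\gamma|x|^2)\rho$, integration by parts gives
$$-\int\gamma|x|^2h^2\,d\rho=\|h\|^2+\int h\,x\cdot\nabla_xh\,d\rho\le1+RA\sqrt{2\ell}.$$
Using (18) and $\int rh^2d\rho\le A$, we obtain
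$$\lambda(A^2-A)-CA^2/n\le R^{-2}+A\sqrt{2\ell}/R.$$
Thus $A\le1+o(1)$ as $n\to\infty$, uniformly in $h$. Hence $U\le(1+o(1))\,2\pi/k$, and
$$\frac\Delta{\Delta_*}=\frac{U\sqrt\ell}{\pi\sqrt2}\le(1+o(1))\sqrt{\ell/\lambda}.$$
It remains to choose $\lambda$ close to $\ell$.

**Step 5: proof of (b).** Take $j=2$, $\lambda<\ell/3$ and $a=(\ell-3\lambda)/k$. Let $\Psi=(\operatorname{Re}\psi,\operatorname{Im}\psi,0,\dots,0)$ and
$$\mu=(\mu_0,\,-\lambda z+a\Psi),\qquad\nu=(\mu_0,\,-\lambda z-a\Psi).$$
For large $n$, both Lipschitz constants are at most $2\lambda+C/n+2^{1/n}(\ell-3\lambda)\le\ell$. Both drifts are dissipative, because $\psi$ grows sublinearly. Lemma 2.1 gives $\mu_\Delta=\nu_\Delta$, and (20) gives $\|\mu-\nu\|^2\to4a^2$.

To bound $\mathfrak m_\mu$, write $\mu_z=-\lambda z+a\Psi$, so that
$$|\mu|^2=4\pi^2r^2/k^2+|\gamma x|^2+|\mu_z|^2.$$
The stationarity relations $\int\mathcal L\Phi\,d\rho=0$ and $\int\mathcal L|z|^2d\rho=0$ give
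$$\|\gamma x\|^2=-\tfrac12\int\operatorname{div}(\gamma x)\,d\rho\le2\lambda+C/n,\qquad\|\mu_z\|^2=\tfrac12\lambda(D-2)+a\langle\Psi,\mu_z\rangle.$$
The second relation implies $\|\mu_z\|^2\le\lambda(D-2)+a^2\|\Psi\|^2$. Therefore
$$\liminf_{n\to\infty}\frac{\|\mu-\nu\|^2}{\mathfrak m_\mu}\ge\frac{4(\ell-3\lambda)^2}{4\pi^2+(\ell-3\lambda)^2+2\lambda^2D}.$$
Taking $\lambda$ small proves the bound.

**Step 6: the transition laws differ.** In both constructions, the two drifts of $z_1$ have the form $-\lambda z_1+a'\operatorname{Re}\psi$, with different values of $a'$. Stationarity applied to $z_1\bar\psi$ gives
$$(2\lambda+2\pi i)\,\mathbb E[z_1\bar\psi]=a'\,\mathbb E[\bar\psi\operatorname{Re}\psi].$$
The last expectation has positive real part and does not depend on $a'$. So the stationary laws differ. A transition kernel with positive density has at most one invariant law, so the kernels differ too. $\square$

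### 3.3 The role of confinement

Theorem 3.3(a) says nothing when $U=\infty$. The next result shows that a small enough step still suffices for every dissipative drift. Without confinement, no step need suffice, even for a linear gradient drift.

**Proposition 3.5.** *(a) If $\mu$ is $L$-Lipschitz and dissipative, there is $\Delta_0>0$ such that, for $\Delta\le\Delta_0$, no other $L$-Lipschitz drift has mean increment $\mu_\Delta$.*

*(b) If $D\ge2$ and $\mu(y)=\beta y$ with $0<\beta<L$, then for every $\Delta>0$ another $L$-Lipschitz drift has mean increment $\mu_\Delta$.*

*Proof.* (a) Let $t_0=1/(80L)$ and choose $A$ with $e^{-At_0}\le1/4$. By dissipativity, there are a large integer $m$ and a constant $c_0>0$ such that $\mathcal L|y|^{2m}\le-A(|y|^{2m}-c_0)$. Then $V=|y|^{2m}+c_0$ satisfies
$$P_tV\le e^{-At}|y|^{2m}+2c_0\le2V.\tag{21}$$

Suppose $\Delta\le t_0$ and $\nu_\Delta=\mu_\Delta$, with $\nu$ an $L$-Lipschitz drift. Put $v=\mu-\nu$, $M=\sup|v|/V<\infty$ and $\bar v=\Delta^{-1}\int_0^\Delta P_tv\,dt$. Start the coupling from the proof of Theorem 3.3 at a point $y$. Gronwall's inequality gives $\mathbb E|Y_t-Y'_t|\le3tMV(y)$ for $t\le\Delta$. Equality of the means and identity (12) then give
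$$|\bar v|\le2L\Delta MV,\qquad|P_\Delta v-v|\le5L\Delta MV.$$
Choose a multiple $t_1$ of $\Delta$ in $[t_0,2t_0]$. Telescoping and (21) yield
$$|v-P_{t_1}v|\le10Lt_1MV\le MV/4.$$

Where $V\ge8c_0$, inequality (21) gives $|P_{t_1}v|\le MV/2$. On the compact set $\{V\le8c_0\}$, interior Schauder estimates give $|\partial_tP_tv|\le CM$ for $t\in[t_0,3t_0]$, with $C$ independent of $\nu$ and $\Delta$. On that set,
$$|P_{t_1}v|\le|P_{t_1}\bar v|+C\Delta M\le4L\Delta MV+C\Delta M\le MV/2$$
once $\Delta$ is small. Hence $M\le3M/4$, and $v=0$.

(b) Let $\xi\sim\mathcal N(0,\sigma^2/(2\beta))$ be independent of the process, and set
$$\psi(x)=\mathbb E\,|x+\xi|^{1+2\pi i/(\beta\Delta)},\qquad x\in\mathbb R.$$
This function is Lipschitz. It stays within a bounded distance of $|x|^{1+2\pi i/(\beta\Delta)}$, so its real part is not identically zero. If $x_t$ is the first coordinate of the process started at $x$, then $x_t+\xi$ has the law of $e^{\beta t}(x+\xi)$. Thus (3) holds with $\lambda=-\beta$. Apply Lemma 2.1 with a small multiple of $\operatorname{Re}\psi$. $\square$

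### 3.4 Interpreting the threshold

For a stationary process observed over a horizon $T$, Term (I) of Casado-Telletxea and Rivasplata (2026) equals
$$L^2\sigma^2D\Delta+(1+\Delta/T)\,L^2\Delta^2\mathfrak m_\mu.$$
Our results show how much of this quantity reflects lost information when $L\Delta$ is small.

- **The size of the loss.** The term of order $D\Delta$ is absent from Theorem 3.3(b). The squared distance between drifts with the same mean increment is zero below the threshold. Above it, that distance is at most $(1+O(L\Delta))L^2\Delta^2\mathfrak m_\mu/\pi^2$, and this is optimal to leading order.

- **The critical length.** The condition $\Delta<\Delta_*$ reads $U\Delta<2\pi\sqrt{\sigma^2/(2L)}$. The right side is the wavelength that diffusion damps at rate $L$, which is $2\pi$ times the Batchelor length. At a given circulation speed, weaker noise requires faster sampling.

- **Reversible equations.** Here $\Delta_*=\infty$. If $L\Delta\le1/100$, we may apply Theorem 3.3(a) with $1/(100\Delta)$ in place of $L$, and the stability constant is $100$. It depends on neither the dimension nor the mixing time.

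- **Where the loss occurs.** By Tweedie's formula and Gaussian deconvolution, the exact denoiser determines the law of the increment. The drifts in Theorem 3.4 therefore have different denoisers. It is the averaging of the denoiser that makes them indistinguishable.

Below the threshold, the discretization error can be removed by matching mean increments, in the manner of indirect inference (Gouriéroux et al., 1993). Define
$$\operatorname{dist}(f,g)=\mathbb E\min\{1,|f(G)-g(G)|\},\qquad G\sim\mathcal N(0,I_D).$$

**Corollary 3.6.** *Fix $\Delta$ and suppose the hypotheses of Theorem 3.3(a) hold. Let $\bar\mu^n$ be estimators such that*
$$\frac1T\int_0^T\mathbb E|\bar\mu^n(Y_t)-\mu_\Delta(Y_t)|^2dt\to0,\tag{22}$$
*where $Y$ is an independent solution of (1) with any fixed initial law. Let $\check\mu^n$ be a measurably chosen minimizer, up to $1/n$, of $\operatorname{dist}(\nu_\Delta,\bar\mu^n)$ over $L$-Lipschitz drifts $\nu$. Then $\check\mu^n\to\mu$ in probability, both locally uniformly and in $L^2(\rho)$.*

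*Proof.* The time-averaged law of $Y_t$ is equivalent to Lebesgue measure, so (22) implies $\operatorname{dist}(\bar\mu^n,\mu_\Delta)\to0$ in probability. By near-minimality, $\operatorname{dist}(\check\mu^n_\Delta,\mu_\Delta)\to0$ in probability. It is therefore enough to treat a deterministic sequence of $L$-Lipschitz drifts $\nu^n$ with $\operatorname{dist}(\nu^n_\Delta,\mu_\Delta)\to0$.

The functions $\nu^n_\Delta$ are uniformly Lipschitz, so they converge to $\mu_\Delta$ pointwise. Gronwall's inequality gives
$$|\nu^n_\Delta(0)-\nu^n(0)|\le Le^{L\Delta}\big(\Delta|\nu^n(0)|+\sigma\sqrt{D\Delta}\big).$$
Since $L\Delta e^{L\Delta}<1$, the sequence $\nu^n(0)$ is bounded. By Arzelà–Ascoli, every subsequence has a further subsequence converging locally uniformly to an $L$-Lipschitz drift $\nu$. Synchronous coupling and dominated convergence give $\nu_\Delta=\mu_\Delta$, so $\nu=\mu$ by Theorem 3.3(a). Convergence in $L^2(\rho)$ follows from the uniform linear growth of $\nu^n$. $\square$

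For $\bar\mu^n=\bar\mu_K$, the left side of (22) is what Terms (II)–(IV) of Casado-Telletxea and Rivasplata (2026) control. Their proof of Term (II) only needs the excess denoising loss over the exact denoiser, and this excess can tend to zero at a fixed step. The corollary applies equally to regression estimators.

## 4 Conclusions and future work

Theorems 3.3 and 3.4 give a sharp condition under which the discretization error of a mean-increment estimator can be undone. When $L\Delta$ is small, an ergodic drift can be lost only through a stationary current that travels about $\pi\sigma\sqrt{2/L}$ or more in one step. When it is lost, the ambiguity is at most about $L\Delta\|u\|/\pi$.

These constants are optimal in the worst case and in the limit $L\Delta\to0$. We do not claim that every drift becomes ambiguous beyond its critical step. Our ergodic counterexamples need $D\ge3$, and none exist for $D=1$ under Assumption 3.2 when $L\Delta<1/25$. The ergodic planar case above the threshold remains open. Corollary 3.6 gives consistency, but no rate or efficient algorithm.

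Finally, the denoiser retains information that its average discards. It would be useful to know whether one further statistic, such as the conditional covariance of the increment, removes the threshold or only raises it.
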